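# A large deviations principle and its second-order term for the kernel mode estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviations principle, with an explicit rate function, for the kernel estimator of the mode of a uniformly continuous density on $\mathbf R^d$. The kernel is Hölder continuous with polynomial decay, and no moment of the density is required. The bandwidth satisfies $h_n\to0$, $nh_n^d\to\infty$ and $\ln n/(nh_n^d)\to\lambda\in[0,\infty]$. We also give a second-order expansion of the logarithm of the tail probability. For this we assume that $\lambda=0$, that the kernel is even with compact support, and that the density is smooth, has a unique nondegenerate mode and does not vanish identically on the deviation set. For $h_n=n^{-\chi}$, the second term changes order and sign at $\chi=(d+2)/(d(d+6))$.

*Key words and phrases:* density, mode, kernel estimator, large deviations principle, second-order asymptotics.

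## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ drawn from a density $f$ on $\mathbf R^d$. Given a kernel $K$ and a bandwidth $h_n>0$, put

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big).$$

Parzen [14] proposed to estimate the maximizer $\theta$ of $f$ by a maximizer $\theta_n$ of $f_n$. Throughout, $\theta_n$ is any measurable choice of such a point.

Strong consistency under $nh_n/\ln n\to\infty$, for $d=1$, can be found in Romano [15]. Asymptotic normality with normalization $(nh_n^{d+2})^{1/2}$ is treated in [14], [7], [15], [10]; Chacón [4] surveys the subject. Large deviations of $f_n$ itself were studied by Louani [9], Gao [8], and Mokkadem, Pelletier and Worms [13]. Moderate deviations of $\theta_n$ are the subject of [11], whose text we have not been able to consult.

The closest earlier result is that of Mokkadem, Pelletier and Worms [12]. They take $d=1$, $nh_n/\ln n\to\infty$ and $\mathbf E|X_1|^\alpha<\infty$ for some $\alpha>0$, and obtain

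$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\le-c(\varepsilon)\tag{1}$$

with an explicit $c(\varepsilon)>0$, together with one-sided versions. To our knowledge, the exact exponent has not been determined.

We determine it in every dimension, for the same class of kernels and without the moment condition. Let $f$ be uniformly continuous with a unique mode $\theta$, and set $m(\varepsilon)=\sup_{|x-\theta|\ge\varepsilon}f(x)$. If $nh_n^d/\ln n\to\infty$, then

$$\lim_{n\to\infty}\frac1{nh_n^d}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}=-\sup_{u\ge0}\Big\{uf(\theta)-m(\varepsilon)\int(e^{uK(z)}-1)\,dz\Big\}.\tag{2}$$

The exponent in (2) is always more than twice the one in (1).

Formula (2) follows from a full large deviations principle (Theorem 1), which also covers bandwidths for which $nh_n^d$ tends to infinity like $\ln n$ or more slowly. When $nh_n^d$ is of order $\ln n$, $f_n$ is known not to be uniformly consistent (Deheuvels and Mason [5], Varron [16]), so that a reduction to $\|f_n-f\|_\infty$ is impossible. Under additional regularity, and for $nh_n^d/\ln n\to\infty$, Theorem 2 refines (2) by a second-order expansion.

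## 2. Assumptions and main results

We work under three conditions.

**(A1)** *Density.* $f$ is uniformly continuous on $\mathbf R^d$.

**(A2)** *Kernel.*

- i) $K$ is integrable and $\int K=1$;
- ii) $K$ is Hölder continuous of order $\beta\in(0,1]$;
- iii) $\sup_z|z|^\gamma|K(z)|<\infty$ for some $\gamma>0$.

**(A3)** *Bandwidth.* $h_n\to0$, $v_n:=nh_n^d\to\infty$, and $(\ln n)/v_n\to\lambda\in[0,\infty]$.

The kernel may take negative values. Both $f$ and $f_n$ vanish at infinity and attain their maxima. The bandwidth condition of [12] is equivalent to (A3) with $d=1$ and $\lambda=0$.

Set $M=\max f$, $\sigma^2=\int K^2$ and, as in [12],

$$\psi(u)=\int(e^{uK(z)}-1)\,dz,\qquad I(t)=\sup_{u\in\mathbf R}\{ut-\psi(u)\}.$$

For $\lambda<\infty$, let $t_\lambda\ge M$ be the solution of $MI(t_\lambda/M)=\lambda$; thus $t_0=M$. Define a speed $k_n$ and a function $j$ on $[0,M]$ by $j(0)=+\infty$ and

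$$\begin{aligned}
k_n&=v_n, & j(a)&=aI(t_\lambda/a)-\lambda &&\text{if }\lambda<\infty,\\
k_n&=\frac{\ln n}{\ln(v_n^{-1}\ln n)}, & j(a)&=\ln(M/a) &&\text{if }\lambda=\infty.
\end{aligned}$$

**Theorem 1.** *Under (A1)–(A3), $(\theta_n)$ satisfies a large deviations principle with speed $k_n$ and good rate function $J(x)=j(f(x))$. More precisely, for every Borel set $A$ with interior $A^\circ$,*

$$-\inf_{A^\circ}J\le\liminf_{n\to\infty}\frac1{k_n}\ln\mathbf P\{\theta_n\in A\}\le\limsup_{n\to\infty}\frac1{k_n}\ln\mathbf P\{\theta_n\in A\}\le-\inf_AJ.$$

*The zeros of $J$ are exactly the maximizers of $f$.*

**Corollary 1.** *If moreover $f$ has a unique maximizer $\theta$, then, for every $\varepsilon>0$,*

$$\lim_{n\to\infty}\frac1{k_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}=-j(m(\varepsilon))<0.$$

*For $d=1$, the same holds for $\{\theta_n-\theta\ge\varepsilon\}$ and $\{\theta-\theta_n\ge\varepsilon\}$, with $m(\varepsilon)$ replaced by the supremum of $f$ on the corresponding half-line.*

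**Remarks.** 1. The constant in (1) is

$$c(\varepsilon)=\frac{\alpha}{1+\alpha}G\Big(\frac{M-\bar m(\varepsilon)}2\Big),\qquad G(x)=\min_\pm MI\Big(1\pm\frac xM\Big),$$

where $\bar m(\varepsilon)\ge m(\varepsilon)$, with equality for small $\varepsilon$. We show in Section 3 that, for $\lambda=0$, the ratio $j(m(\varepsilon))/c(\varepsilon)$ always exceeds $2(1+\alpha)/\alpha$. It tends to $4(1+\alpha)/\alpha$ as $\varepsilon\to0$, and to infinity as $\varepsilon\to\infty$.

2. The proofs are valid along any subsequence of sample sizes, and $\lambda$ always exists along a further subsequence. Hence, under (A1), (A2) and uniqueness of the mode, $h_n\to0$ and $nh_n^d\to\infty$ suffice for $\theta_n\to\theta$ in probability.

3. For $\lambda=\infty$, neither the speed nor the rate function depends on $K$. On the logarithmic scale, $\theta_n$ behaves as if its density were proportional to $f^{k_n}$. This may be compared with the limit density, proportional to $f^2$, of the midpoint of the smallest spacing [2].

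For the second-order term we add one condition.

**(A4)**

- i) $f$ has a Lipschitz gradient and a unique maximizer $\theta$. It is twice differentiable at $\theta$, and $\Sigma=-D^2f(\theta)$ is positive definite.
- ii) $K$ is even and has compact support.

Let $A$ be the complement of an open convex neighbourhood of $\theta$. This includes all the deviation sets of Corollary 1. Suppose that $m=\sup_Af>0$, and let $u_0>0$ solve $m\psi'(u_0)=M$. Put

$$\omega=\frac{(2\pi)^{d/2}}{\Gamma(2+d/2)\sqrt{\det\Sigma}},\qquad \delta_n=\Big(\frac{Mu_0h_n^d}{\omega}\Big)^{2/(d+2)},\qquad N_n=h_n^{-d}v_n^{-(d+2)/4}.$$

**Theorem 2.** *Assume (A1)–(A4) with $\lambda=0$, and let $A$ be as above. Then*

$$\ln\mathbf P\{\theta_n\in A\}=-v_n\,mI\Big(\frac Mm\Big)+\frac{d+2}{d+4}\,u_0v_n\delta_n-u_0\sqrt{2M\sigma^2v_n\ln^+N_n}+o\big(v_n\delta_n+\sqrt{v_n\ln n}\big).$$

**Corollary 2.** *In the setting of Theorem 2, let $h_n=n^{-\chi}$ and $\chi_*=(d+2)/(d(d+6))$. Then*

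$$\ln\mathbf P\{\theta_n\in A\}+v_n\,mI\Big(\frac Mm\Big)\sim
\begin{cases}
\dfrac{d+2}{d+4}\,u_0v_n\delta_n&\text{if }0<\chi<\chi_*,\\[2mm]
-u_0\sqrt{\tfrac12M\sigma^2d(d+6)(\chi-\chi_*)\,v_n\ln n}&\text{if }\chi_*<\chi<1/d.
\end{cases}$$

For $d=1$ the transition is at $\chi_*=3/7$. At $\chi=\chi_*$, Theorem 2 shows only that the correction is $o(\sqrt{v_n\ln n})$.

## 3. Considerations on the rate functions and the speeds

From now on we omit the index $n$ in $h$, $v$, $k$ and similar sequences. Inequalities are meant for large $n$, and $c,C$ are positive constants that may change from line to line.

Since $K$ is bounded and integrable, $\psi$ is smooth and strictly convex, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi''(0)=\sigma^2$. In particular $\psi(u)>u$ for $u>0$. With $K^*=\max K>0$,

$$\psi'(u)/\psi(u)\to K^*,\qquad\ln\psi'(u)\sim K^*u\qquad(u\to+\infty).\tag{3}$$

Indeed, fix $0<r<r'<K^*$. The set $\{K\le r\}$ contributes $O(ue^{ru})$ to $\psi$ and to $\psi'$. The set $\{K>r\}$ has finite measure, and $ce^{r'u}\le\int_{\{K>r\}}e^{uK}\le Ce^{K^*u}$. Letting $r\uparrow K^*$ gives (3).

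For $a,t>0$, put

$$\Lambda(a,t)=\sup_{u\ge0}\{ut-a\psi(u)\}.$$

If $t\le a$, the supremum is attained at $u(a,t)=0$. If $t\ge a$, it is attained at $u(a,t)=(\psi')^{-1}(t/a)$ and equals $aI(t/a)$. Moreover,

$$\partial_t\Lambda=u(a,t),\qquad\partial_a\Lambda=-\psi(u(a,t)),\tag{4}$$

and $\Lambda(a,t)\to\infty$ as $a\to0$ or $t\to\infty$. Hence $t_\lambda$ is well defined, and $j:[0,M]\to[0,\infty]$ is continuous and strictly decreasing, with $j(M)=0$. As $f$ vanishes at infinity, $J$ has compact level sets.

To check Remark 1, let $\lambda=0$ and $\Delta=M-m(\varepsilon)$. By strict convexity of $I$,

$$j(m(\varepsilon))=\sup_{u\ge0}\{u\Delta-m(\varepsilon)(\psi(u)-u)\}\ge MI\Big(1+\frac\Delta M\Big)>2G\Big(\frac\Delta2\Big).$$

The limit as $\varepsilon\to0$ follows from $I(1+x)\sim x^2/(2\sigma^2)$. The limit as $\varepsilon\to\infty$ follows from $c(\varepsilon)\le G(M/2)$ and $j(0)=\infty$.

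We next introduce a scale $w$ and a level $t_n$, which allow us to treat all values of $\lambda$ together.

*Case 1: $\lambda<\infty$.* Set $w=1$, $t_n=t_\lambda$ and $j(a,\tau)=\Lambda(a,t_\lambda+\tau)-\lambda$.

*Case 2: $\lambda=\infty$.* Set $w=\ln(v^{-1}\ln n)$ and $j(a,\tau)=\ln(M/a)+\tau/K^*$. Let $t_n>M$ solve $v\Lambda(M,t_n)=\ln n$.

In both cases put

$$b=k/w,\qquad s_n(\tau)=vt_n+\tau b\quad(\tau>-M).$$

We claim that $s_n(\tau)$ is of exact order $k$ and that, for fixed $a\in(0,M]$,

$$v\Lambda\big(a,s_n(\tau)/v\big)=\ln n+k\big(j(a,\tau)+o(1)\big).\tag{5}$$

This is immediate in Case 1. In Case 2, (3) gives $u(a,t)\sim(\ln t)/K^*$ and $\psi(u(a,t))\sim t/(aK^*)$ as $t\to\infty$, locally uniformly in $a>0$. Thus $t_n\ln t_n\sim K^*e^w$. It follows that $\ln t_n\sim w$ and $s_n(\tau)\sim vt_n\sim K^*k$. By (4), with $t=s_n(\tau)/v$,

$$v\Lambda(a,t)-\ln n=v\int_{t_n}^tu(M,r)\,dr+v\int_a^M\psi(u(r,t))\,dr=k\Big(\frac\tau{K^*}+\ln\frac Ma+o(1)\Big),$$

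which is (5).

The function $j(a,\tau)$ is continuous, $j(a,0)=j(a)$, and $j(M,\tau)>0$ for $\tau>0$. If $\lambda>0$, then also $j(M,\tau)<0$ for $\tau<0$. We call $\tau>-M$ *admissible* if $\lambda=\infty$ or $t_\lambda+\tau>M$. For such $\tau$, we have $s_n(\tau)-Mv\ge ck$.

Finally, let $R=\ln(1/h)$, so that $R\to\infty$, $R\le\ln n$ and $Rh\to0$. Then

$$\begin{gathered}\ln n=O(kw),\qquad w=O(\ln R),\qquad vw^2=O(k),\\ \ln v+\ln R+w=o(k),\qquad\sqrt k+k^2/n=o(b).\end{gathered}\tag{6}$$

In Case 1 these relations follow from $c\ln n\le v=o(n)$. In Case 2 they follow from $w\le\ln\ln n$, $R\sim(\ln n)/d$ and $k/v=e^w/w$.

## 4. Proof of the results

The proof of Theorem 1 rests on an asymmetry. Raising $f_n$ at one point has a cost of order $k$, whereas lowering its maximum requires lowering $f_n$ in many places at once, which costs much more. The estimator therefore falls near $x$ through a single peak at $x$ that reaches the usual height $t_n$ of the maximum. Theorem 2 accounts for the small changes in that height.

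For a function $H$, write $S_H(x)=\sum_iH((X_i-x)/h)$, so that $S_K=vf_n$. Under $\mathbf P^*$, the sample is replaced by a Poisson process of intensity $nf$, and we keep the definition $f_n=S_K/v$. A Poisson variable of mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. Hence, for every nonnegative functional $\Phi$,

$$\mathbf E\Phi\le e\sqrt n\,\mathbf E^*\Phi.\tag{7}$$

Poissonization (see, e.g., [5]) and exponential tilting [6] are classical. The combination of a Hölder covering with a Chernoff bound is used in [12]. Our first lemma restricts the covering to points near the observations, and this is what removes the moment condition.

**Lemma 1.** *Let the $X_i$ be i.i.d. with any law, let $H$ be bounded and measurable, and let $u\ge0$. Let $T$ be a symmetric statistic, possibly constant, that changes by at most $2\|H\|_\infty$ when one observation is changed.*

(i) *Let $\mathcal A$ be countable, and put $n_{\mathcal A}=\sup_y\#\{x\in\mathcal A:H((y-x)/h)\ge1/n\}$. Then*

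$$\mathbf P\{\exists x\in\mathcal A:S_H(x)\ge\max(T,1)\}\le n\,n_{\mathcal A}\,e^{4u\|H\|_\infty}\sup_{x\in\mathcal A}\mathbf Ee^{u(S_H(x)-T)}.$$

(ii) *For $H=K$, any nonempty set $A$ and $\kappa=2+d/\gamma+2d/\beta$,*

$$\mathbf P\Big\{\sup_AS_K\ge\max(T,2)\Big\}\le n^\kappa e^{u(1+4\|K\|_\infty)}\sup_{x\in A}\mathbf Ee^{u(S_K(x)-T)}.$$

Next we replace $S_K$ by a field on a lattice. Put $\widetilde K=K\mathbf 1_{\{|z|\le R\}}$, $Y=S_{\widetilde K}$ and $\mathcal G=(h/R)\mathbf Z^d$. Let $\pi(x)\in\mathcal G$ be defined by $x\in\pi(x)+[0,h/R)^d$, and set

$$D_n=\sup_x|S_K(x)-Y(\pi(x))|.$$

**Lemma 2.** *For every $\tau>0$, $k^{-1}\ln\mathbf P\{D_n>\tau b\}\to-\infty$.*

For $y\in\mathcal G$ and $\tau>0$, define

$$E_y(\tau)=\{Y(y)>s_n(3\tau)\}\cap\{Y(x)<s_n(\tau)\text{ for all }x\in\mathcal G\text{ with }|x-y|>2Rh\}.$$

**Lemma 3.** *Fix $a\in(0,M]$.*

(i) *For $\tau>-M$,*

$$\mathbf P\{\exists x\in\mathcal G:f(x)\le a,\ Y(x)\ge s_n(\tau)\}\le e^{-k(j(a,\tau)+o(1))}.$$

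(ii) *For admissible $\tau$, uniformly in $y\in\mathcal G$ with $f(y)\ge a$,*

$$\mathbf P^*\{Y(y)>s_n(\tau)\}\ge n^{-1}e^{-k(j(a,\tau)+o(1))}.$$

(iii) *For $\tau>0$, uniformly in the same points $y$,*

$$\mathbf P(E_y(\tau))\ge n^{-1}e^{-k(j(a,3\tau)+o(1))}.$$

**Lemma 4.** (i) *For $t<M$, $\mathbf P\{\max f_n\le t\}\le e^{-cn}$.*

(ii) *For $0<\tau<M$, $k^{-1}\ln\mathbf P\{\max S_K\le s_n(-\tau)\}\to-\infty$.*

*Proof of Theorem 1.* For the upper bound we may assume that $\sup_Af<M$. Take $a\in(\sup_Af,M]$ and $0<\tau<M/2$. By (A1), $f(\pi(x))\le a$ for all $x\in A$. Therefore

$$\{\theta_n\in A\}\subset\{\max S_K\le s_n(-\tau)\}\cup\{D_n>\tau b\}\cup\{\exists x\in\mathcal G:f(x)\le a,\ Y(x)\ge s_n(-2\tau)\}.$$

Lemmas 2, 3(i) and 4(ii) give $\limsup k^{-1}\ln\mathbf P\{\theta_n\in A\}\le-j(a,-2\tau)$. Let $\tau\downarrow0$, and then $a\downarrow\sup_Af$.

For the lower bound, take $x_0\in A^\circ$, $0<a<f(x_0)$ and $\tau>0$. Choose a closed ball $B\subset A^\circ$ on which $f\ge a$. By (6), $B$ contains at least

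$$c(Rh)^{-d}=ne^{-o(k)}\tag{8}$$

points of $\mathcal G$ at mutual distances greater than $2Rh$. The corresponding events $E_y(\tau)$ are disjoint.

On $E_y(\tau)\cap\{D_n\le\tau b\}$, we have $S_K(y)>s_n(2\tau)$, while $S_K(x)<s_n(2\tau)$ whenever $|\pi(x)-y|>2Rh$. Thus $|\theta_n-y|\le3Rh$, and so $\theta_n\in A$. By Lemma 3(iii),

$$\mathbf P\{\theta_n\in A\}\ge e^{-k(j(a,3\tau)+o(1))}-\mathbf P\{D_n>\tau b\}.$$

Apply Lemma 2, and let $\tau\downarrow0$ and $a\uparrow f(x_0)$. ∎

Corollary 1 follows because $J$ is continuous and each set considered there is the closure of its interior.

For Theorem 2, put

$$\eta=\sqrt{\frac{\ln n}v},\qquad\zeta=\sqrt{\frac{2M\sigma^2\ln^+N}{v}},\qquad\rho=\delta+\eta,$$

$$\mathcal C_n=\Lambda(m,M)-\frac{d+2}{d+4}u_0\delta+u_0\zeta.$$

The theorem is the conjunction of the next two lemmas, in which its assumptions are in force.

**Lemma 5.** $\ln\mathbf P\{\theta_n\in A\}\le-v\,\mathcal C_n+o(v\rho)$.

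**Lemma 6.** $\ln\mathbf P\{\theta_n\in A\}\ge-v\,\mathcal C_n+o(v\rho)$.

To deduce Corollary 2, note that $v\delta^2$ is a constant multiple of $N^{-4/(d+2)}$, and that $N=n^{d(d+6)(\chi-\chi_*)/4}$. If $\chi<\chi_*$, then $\zeta=0$ and $\eta=o(\delta)$. If $\chi>\chi_*$, then $\delta=o(\eta)$ and $\zeta$ is a positive multiple of $\eta$.

### 4.1. Proof of Lemma 1

If $S_H(x)\ge1$, one of its terms is at least $1/n$. By symmetry, the probability in (i) is at most

$$n\sum_{x\in\mathcal A}\mathbf E\Big[\mathbf 1_{\{H((X_1-x)/h)\ge1/n\}}\,e^{u(S_H(x)-T)}\Big].$$

In $S_H(x)-T$, replace $X_1$ by an independent copy. This changes the exponent by at most $4u\|H\|_\infty$ and makes the two factors independent. Summing the indicators gives (i).

For (ii), partition $\mathbf R^d$ into cubes of side $hn^{-2/\beta}$. On each cube, $S_K$ oscillates by at most $C/n\le1/2$. Form $\mathcal A$ by choosing one point of $A$ in each cube that meets $A$. Since $K(z)\ge1/n$ forces $|z|\le Cn^{1/\gamma}$, we have $n_{\mathcal A}\le Cn^{d/\gamma+2d/\beta}$. Now apply (i) to $T-1$. ∎

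### 4.2. Proof of Lemma 2

Write $x=\pi(x)+hp$ with $p\in[0,1/R)^d$. At the price of an error at most $1$ in $S_K(x)$, we may restrict $p$ to a set of $O(n^{2d/\beta})$ values. For each of them,

$$S_K(x)-Y(\pi(x))=S_{H_p}(\pi(x)),\qquad H_p=K(\cdot-p)-\widetilde K.$$

Uniformly in $p$, we have $\|H_p\|_\infty\le C(R^{-\beta}+R^{-\gamma})$. Also $\|H_p\|_1\to0$, by integrability of $K$ and continuity of translations in $L^1$.

Fix $L>0$ and take $u=Lw^2$. By (6), $u\|H_p\|_\infty\to0$, and for every $y$,

$$\mathbf Ee^{\pm uS_{H_p}(y)}\le\exp(2Muv\|H_p\|_1)=e^{o(k)}.$$

Apply Lemma 1(i) with $H=\pm H_p$, $\mathcal A=\mathcal G$ and $T=\tau b/2$. Here $n_{\mathcal G}\le C(Rn^{1/\gamma})^d$, so

$$\mathbf P\{D_n>\tau b\}\le n^C\exp\big(-L\tau kw/2+o(k)\big),$$

with $C$ independent of $L$. Since $\ln n=O(kw)$, $w\ge1$ and $L$ is arbitrary, the lemma follows. ∎

### 4.3. Proof of Lemma 3

Put

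$$\Psi_x(u)=v\int(e^{u\widetilde K(z)}-1)f(x+hz)\,dz.$$

Then $\mathbf E^*e^{uY(x)}=e^{\Psi_x(u)}$ and $\mathbf Ee^{uY(x)}=(1+\Psi_x(u)/n)^n$.

Fix $L$, and consider the range of $u\ge0$ for which $v\psi'(u)\le Lk$. In this range (3) gives $u=O(w)$ and $v\psi(u)=O(k)$. Using (6), we get

$$v\int\big(|e^{uK}-1|+|K|e^{uK}\big)\le v\big(\psi(u)+\psi'(u)+2(1+u)\|K\|_1\big)=O(k).$$

On $\{|z|>R\}$ we have $u|K|\le1$. This set therefore contributes $O(vw\int_{|z|>R}|K|)=o(k)$ to the left-hand side. On $\{|z|\le R\}$ we have $f(x+hz)=f(x)+o(1)$ uniformly. Consequently, uniformly in $x$ and in this range of $u$,

$$\Psi_x(u)=vf(x)\psi(u)+o(k),\qquad\Psi_x'(u)=vf(x)\psi'(u)+o(k),\qquad\Psi_x''(u)=O(k).\tag{9}$$

(i) Apply Lemma 1(i) with $H=\widetilde K$, $\mathcal A=\mathcal G\cap\{f\le a\}$, $T=s_n(\tau)$ and $u=u(a,T/v)$. This $u$ lies in the above range for some $L$. We have $n_{\mathcal A}\le CR^{2d}=e^{o(k)}$ and $u=o(k)$. By (9), the probability is at most $n\exp(-v\Lambda(a,T/v)+o(k))$, and (5) concludes.

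(ii) Take $\tau'\in(\tau,\tau+1)$ and put $s=s_n(\tau')$. By admissibility and (9), $\Psi_y'(0)<s$. For a large $L$, independent of $\tau'$, we have $\Psi_y'>s$ at the right end of the range. So $\Psi'_y(u_y)=s$ for some $u_y$ in the range. By (9) and (5),

$$u_ys-\Psi_y(u_y)\le v\Lambda(a,s/v)+o(k)=\ln n+k(j(a,\tau')+o(1)).\tag{10}$$

Define $d\mathbf Q_y^*=e^{u_yY(y)-\Psi_y(u_y)}d\mathbf P^*$. Under this law, $Y(y)$ has mean $s$ and variance $O(k)=o(b^2)$. Hence the event

$$F=\{|Y(y)-s|<(\tau'-\tau)b\}$$

has probability tending to $1$, uniformly in $y$. On $F$ we have $Y(y)>s_n(\tau)$. Since $u_yb=O(k)$, (10) also gives, on $F$,

$$\frac{d\mathbf P^*}{d\mathbf Q^*_y}\ge n^{-1}\exp\big(-k[j(a,\tau')+C(\tau'-\tau)+o(1)]\big).\tag{11}$$

Integrate over $F$ and let $\tau'\downarrow\tau$.

(iii) Define $u_y$ and $F$ as in (ii), with $3\tau$ in place of $\tau$. Under $\mathbf Q_y$, let the $n$ observations be i.i.d. with density

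$$z_y^{-1}f\,e^{u_y\widetilde K((\cdot-y)/h)},\qquad z_y=1+\Psi_y(u_y)/n=1+O(k/n).$$

Then $Y(y)$ has mean $s/z_y=s+o(b)$ and variance $O(k)$, so $\mathbf Q_y(F)\to1$. Also $n\ln z_y=\Psi_y(u_y)+o(k)$, so $d\mathbf P/d\mathbf Q_y$ obeys the bound (11) on $F$, with $3\tau$ in place of $\tau$.

If $|x-y|>2Rh$, the truncated kernels centred at $x$ and $y$ have disjoint supports. Thus $\mathbf E_{\mathbf Q_y}e^{uY(x)}\le e^{\Psi_x(u)/z_y}$. The proof of (i), with $a=M$, now gives

$$\mathbf Q_y\{\exists x\in\mathcal G:|x-y|>2Rh,\ Y(x)\ge s_n(\tau)\}\le e^{-k(j(M,\tau)+o(1))}\to0.$$

Therefore $\mathbf Q_y(F\cap E_y(\tau))\to1$ uniformly, and we conclude as in (ii). ∎

### 4.4. Proof of Lemma 4

(i) Choose a ball $B$ with $\inf_Bf>t$. The average of $f_n$ over $B$ is the empirical mean of $n$ i.i.d. variables bounded by $\|K\|_1/|B|$. Their expectation tends to the average of $f$ over $B$. Hoeffding's inequality [3] gives the result.

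(ii) For $\lambda=0$, this follows from (i), since $k=o(n)$. Let $\lambda>0$. By monotonicity, we may take $\tau$ so small that $-\tau/2$ is admissible. Choose $a<M$ with $j(a,-\tau/2)<0$, and a ball on which $f\ge a$. Select points $y$ in this ball as in (8).

Under $\mathbf P^*$ the variables $Y(y)$ are independent. By Lemma 3(ii), each exceeds $s_n(-\tau/2)$ with probability at least $n^{-1}e^{ck}$. By (7),

$$\mathbf P\{\max S_K\le s_n(-\tau)\}\le\mathbf P\{D_n>\tau b/2\}+e\sqrt n\,\exp(-e^{ck/2}).$$

Lemma 2 and the relation $\ln n=O(k^2)$ finish the proof. ∎

### 4.5. Proof of Lemma 5

We begin with facts that also serve for Lemma 6. We have

$$\rho\to0,\qquad h^2+h^d=o(\delta),\qquad\ln n+\sqrt v=o(v\eta).$$

It suffices to argue along subsequences on which $\ln^+N/\ln n\to\nu\in[0,1]$. Then $\zeta=(s_*+o(1))\eta$, where $s_*=\sqrt{2M\sigma^2\nu}$.

Let $K$ vanish outside $\{|z|\le\ell\}$. If $H$ is even, bounded and supported in this ball, and $g$ has a Lipschitz gradient, then

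$$\int H(z)g(x+hz)\,dz=g(x)\int H+O(h^2).\tag{12}$$

The constant depends only on $d$, $\ell$, $\|H\|_\infty$ and the Lipschitz constant.

Put $q(z)=z^{T}\Sigma z/2$. Then $f(\theta+z)=M-q(z)+o(|z|^2)$ as $z\to0$, and $M-f(\theta+z)\ge c\min(|z|^2,1)$ for all $z$. Polar coordinates and the definition of $\delta$ give

$$\int(1-q)_+=\omega,\qquad\int(1-q)_+^2=\frac{4\omega}{d+4},\qquad\omega\delta^{1+d/2}=Mu_0h^d.\tag{13}$$

Choose $x_0\in A$ with $f(x_0)=m$. Let $B_0$ and $B_1$ be closed balls centred at $\theta$ and $x_0$, and let $B_0',B_1'$ be the concentric balls of double radius. We take them so small that $B_0'$ meets neither $A$ nor $B'_1$, and $\int_{B_0'\cup B_1'}f\le1/3$.

Set $Z=\max_{B_0}f_n$. If $\theta_n\in A$, then $\sup_AS_K\ge vZ$. Apply Lemma 1(ii) with $T=vZ$, Lemma 4(i) to the event $\{\max S_K<2\}$, and then (7). Under $\mathbf P^*$, $S_K(x)$ and $Z$ are independent for $x\in A$. By (12), $\ln\mathbf E^*e^{u_0S_K(x)}\le v(m\psi(u_0)+O(h^2))$ on $A$. Thus

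$$\mathbf P\{\theta_n\in A\}\le e^{-cn}+e^{-v\Lambda(m,M)+o(v\rho)}\,\mathbf E^*e^{-u_0v(Z-M)}.\tag{14}$$

The term $e^{-cn}$ is negligible because $v=o(n)$. It remains to bound the last expectation.

*Step 1: averaging.* By (13), $p=(\delta-q(\cdot-\theta))_+/(Mu_0h^d)$ is a probability density supported in $B_0$. Hence

$$u_0vZ\ge u_0v\int pf_n=\sum_iW(X_i),\qquad W(x)=\frac1M\int\big(\delta-q(x-hz-\theta)\big)_+K(z)\,dz.$$

The function $W$ is supported within distance $O(\sqrt\delta)$ of $\theta$. It equals $M^{-1}(\delta-q(\cdot-\theta))_++O(h\sqrt\delta)$, and $h\sqrt\delta=o(\delta)$. From (12) and (13),

$$n\int Wf=u_0v\Big(M-\frac{d\,\delta}{d+4}+o(\delta)\Big),\qquad n\int W^2f=u_0v\delta\Big(\frac4{d+4}+o(1)\Big).$$

Since $\|W\|_\infty\to0$, we obtain, for $r=1,2$,

$$\ln\mathbf E^*e^{-ru_0v(Z-M)}\le ru_0vM+n\int(e^{-rW}-1)f=u_0v\delta\Big(\frac{rd+2r^2}{d+4}+o(1)\Big).\tag{15}$$

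If $\nu=0$, then $\zeta=o(\rho)$, and the lemma follows from (14) and (15) with $r=1$.

*Step 2: the case $\nu>0$.* Here $N\to\infty$, so $\delta=o(v^{-1/2})$. The ball of radius $v^{-1/4}$ around $\theta$ contains at least $cv^{-d/4}h^{-d}=c\sqrt vN$ points at mutual distances greater than $2\ell h$. The values of $f_n$ at these points are independent under $\mathbf P^*$.

For any sequence $(x_n)$ of such points, $\mathbf E^*f_n(x_n)=M+o(\eta)$. Therefore, for every real $r$,

$$\frac1{\ln n}\ln\mathbf E^*e^{r(\ln n)(f_n(x_n)-M)/\eta}=\frac1{\eta^2}\Big[\int(e^{r\eta K(z)}-1)f(x_n+hz)\,dz-r\eta M\Big]\to\frac{r^2M\sigma^2}2.$$

By the Gärtner–Ellis theorem [6, Theorem 2.3.6], this convergence implies a large deviations principle for $(f_n(x_n)-M)/\eta$, with speed $\ln n$ and rate function $s^2/(2M\sigma^2)$. For $0<s<s_*$, each of our points thus satisfies $f_n>M+s\eta$ with probability at least $n^{-\nu+c}$. It follows that

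$$\mathbf P^*\{Z\le M+s\eta\}\le\exp(-\sqrt v\,n^{c/2}).$$

By the Cauchy–Schwarz inequality and (15) with $r=2$,

$$\mathbf E^*e^{-u_0v(Z-M)}\le e^{-u_0vs\eta}+\exp\big(Cv\delta-\tfrac12\sqrt v\,n^{c/2}\big)\le2e^{-u_0vs\eta}.$$

Insert this in (14) and let $s\uparrow s_*$. ∎

### 4.6. Proof of Lemma 6

We construct a law under which the density is flattened near $\theta$ and has a narrow peak just inside $A$. Two standard results will be used.

*Bernstein's inequality* (see [3]). Let $F$ be bounded, and let $(X_i)$ be either an $n$-sample of density $g$ or a Poisson process of intensity $ng$. Then $\sum_iF(X_i)$ deviates from its mean by more than $x$ with probability at most

$$2\exp\Big(-\frac{x^2}{2n\int F^2g+2\|F\|_\infty x}\Big).$$

*The Lovász local lemma* ([1, Lemma 5.1.1], with weights $2p_i$). Consider finitely many events of probabilities $p_i\le1/4$, each mutually independent of all but at most $\Delta$ of the others. If $(1-2\max p_i)^\Delta\ge1/2$, then none of them occurs with probability at least $\prod(1-2p_i)\ge e^{-4\sum p_i}$.

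We also need a local estimate.

**Lemma 7.** *Let the observations form a Poisson process of intensity $ng_n$, where $g_n$ is a density, and let $\mu(x)$ be the mean of $f_n(x)$. Let $V$ be a cube of side $h$ such that $g_n\le c_0+o(1)$ within distance $\ell h$ of $V$. For fixed $s>0$, the probability that $\sup_V|f_n-\mu|>s\eta$ is at most $n^{-s^2/(2c_0\sigma^2)+o(1)}$, uniformly in such cubes.*

*Proof.* Fix small $\tau,r>0$. Take in $V$ a coarse net of mesh $rh$, with $O(1)$ points, and a fine net of mesh $hn^{-2/\beta}$, with $O(n^{2d/\beta})$ points.

By Bernstein's inequality, $|f_n-\mu|\le(s-2\tau)\eta$ on the coarse net, except with probability at most $n^{-(s-2\tau)^2/(2c_0\sigma^2)+o(1)}$.

Next, $\|K(\cdot-p)-K\|_2^2\le C|p|^{2\beta}$. So the increments of $f_n-\mu$ between the fine points and their nearest coarse points are all at most $\tau\eta$, except with probability at most $n^{2d/\beta-c\tau^2r^{-2\beta}+o(1)}$.

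Finally, outside an event of probability $e^{-cn}$, there are at most $2n$ observations. Passing from the fine net to $V$ then costs $O(1/(nv))=o(\eta)$.

Choose $r$ so small that the second probability is negligible with respect to the first, and let $\tau\downarrow0$. ∎

Fix $\xi\in(0,1)$. Constants may depend on $\xi$ unless stated otherwise.

*Step 1: the new law.* Choose $\varphi\in C_c^\infty$ with $\varphi\ge(1-q)_+$ and $\int\varphi^2<2\omega(2/(d+4)+\xi)$. This is possible by (13). Put

$$g_0=f-\delta\,\varphi\big((\cdot-\theta)/\sqrt\delta\big).$$

Then $0\le g_0\le f$, and $\nabla g_0$ is Lipschitz uniformly in $n$. Moreover $g_0\le M-\delta+o(\delta)$ everywhere. For $|x-\theta|\le C\sqrt\delta$ this follows from the expansion of $f$ at $\theta$, and elsewhere $f\le M-\delta$ if $C$ is large.

As the complement of $A$ is open and convex, there is a unit vector $\mathbf e$ with $\{x:\langle x-x_0,\mathbf e\rangle\ge0\}\subset A$. Since $h=o(\sqrt\rho)$, we can choose $\varepsilon_n\to0$ such that

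$$\sqrt\rho=o(\varepsilon_n),\qquad h\varepsilon_n=o(\rho).$$

Set $y=x_0+h\varepsilon_n\mathbf e$. The ball of radius $h\varepsilon_n$ around $y$ lies in $A$, and $f(y)=m+o(\rho)$.

Define $\bar t$ and $u_n$ by

$$\bar t=M-\delta+\zeta+\xi\rho,\qquad m\psi'(u_n)=\bar t+2\xi\rho,$$

so that $u_n\to u_0$. Put

$$g=g_0\,e^{u_nK((\cdot-y)/h)},\qquad z_n=\int g=1+O(h^d).$$

Let $\mathbf Q$ be the law of an $n$-sample of density $g/z_n$, and $\mathbf Q^*$ that of a Poisson process of intensity $ng/z_n$. The mean $\mu$ of $f_n$ is the same under both laws. By (12),

$$\mu=g_0+o(\delta)\ \text{ on }B_0,\qquad\mu(y)=\bar t+2\xi\rho+o(\rho).\tag{16}$$

The densities $g/z_n$ are uniformly bounded. By Lemma 7, there is therefore a constant $C_1$ such that, for every cube $V$ of side $h$,

$$\mathbf Q^*\Big\{\sup_V|f_n-\mu|>C_1\eta\Big\}\le n^{-2}.\tag{17}$$

Let $a=\sup_{x\notin B_0}f(x)<M$ and $L_0=\sum_i\ln(g_0/f)(X_i)$. Define $E=E_0\cap E_1\cap E_2\cap E_3$, where

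$$\begin{aligned}
E_0&=\Big\{\sup_{B_0}f_n\le\bar t\Big\},\\
E_1&=\Big\{\sup_{B_1}|f_n-\mu|\le C_1\eta,\ \ |f_n(y)-\mu(y)|\le\xi\rho\Big\},\\
E_2&=\Big\{\sup_{x\notin B_0\cup B_1}f_n(x)<(a+M)/2\Big\},\\
E_3&=\{L_0\le\mathbf E_{\mathbf Q}L_0+\xi v\rho\}.
\end{aligned}$$

*Step 2: $E\subset\{\theta_n\in A\}$.* On $E$, (16) gives $f_n(y)>\bar t$. Since $\bar t\to M$, this forces $\theta_n\in B_1$. At points $x\in B_1$ with $|x-y|>2\ell h$, we have $f_n(x)\le a+o(1)$. It remains to exclude the points $x=y+hp$ with $\varepsilon_n\le|p|\le2\ell$.

Put $K_p=K(\cdot-p)$ and $D(p)=\|K_p-K\|_2$. From $p=\int z(K_p-K)(z)\,dz$ and the Cauchy–Schwarz inequality, we get $D(p)\ge c|p|$. Taylor's formula gives

$$e^{u_nK_p}-e^{u_nK}\ge u_ne^{u_nK}(K_p-K)+c(K_p-K)^2.$$

The left-hand side integrates to zero, so $\int(K-K_p)e^{u_nK}\ge cD(p)^2$. On the support of $K-K_p$ we have $f(y+hz)=f(y)+O(h)$, and $h=o(\varepsilon_n)$. Hence

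$$z_n(\mu(y)-\mu(x))=\int(K-K_p)(z)\,e^{u_nK(z)}f(y+hz)\,dz\ge cD(p)^2-ChD(p)\ge c'\varepsilon_n^2.$$

Because $\eta=o(\varepsilon_n^2)$, this gives $f_n(y)>f_n(x)$ on $E_1$. Thus $|\theta_n-y|<h\varepsilon_n$, and $\theta_n\in A$.

*Step 3: $\mathbf Q^*(E_0\cap E_1)\ge e^{-\sqrt v}$.* Partition the space into cubes $V_i$ of side $h$. Only $O(n)$ of them meet $B_0\cup B_1$. The variance of $f_n(y)$ is $O(1/v)=o(\rho^2)$. Together with (17), this shows that $\mathbf Q^*(E_1)\to1$.

Let $p_i=\mathbf Q^*\{\sup_{V_i\cap B_0}f_n>\bar t\}$. By (16), $\bar t-\mu\ge s_*\eta+\xi\rho/2$ on $B_0$. Lemma 7 with $c_0=M$ then gives $\max p_i\le n^{-\nu-c}$. We claim that $\sum p_i=o(\sqrt v)$.

If $\xi\rho/2\ge C_1\eta$, then every $p_i\le n^{-2}$ by (17), and the claim holds. Otherwise $\rho=O(\eta)$. In that case, for $C$ large, $\mu\le\bar t-C_1\eta$ at all points of $B_0$ farther than $C\sqrt\eta$ from $\theta$. The cubes lying beyond this distance again have $p_i\le n^{-2}$. The number of remaining cubes is

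$$O(\eta^{d/2}h^{-d})=O\big((\ln n)^{d/4}\sqrt v\,N\big)\le\sqrt v\,n^{\nu+o(1)},$$

which proves the claim.

As $K$ has compact support, each of these events is independent of all but a bounded number of the others, taken together. The local lemma gives $\mathbf Q^*(E_0)\ge e^{-o(\sqrt v)}$. Finally, $E_0$ and $E_1$ are independent, since they are determined by the points in $B_0'$ and in $B_1'$ respectively.

*Step 4: $\mathbf Q(E)\ge e^{-11\sqrt v}$.* Let $U=B_0'\cup B_1'$ and $p_U=\int_Ug/z_n\le1/2$. Given that $U$ contains $i$ points, these points have the same law under $\mathbf Q$ and $\mathbf Q^*$. Write $\Pi_r$ for a Poisson variable of mean $r$. For $0\le i<n$, Stirling's bounds give

$$\frac{\mathbf Q\{i\text{ points in }U\}}{\mathbf Q^*\{i\text{ points in }U\}}=\frac{\mathbf P\{\Pi_{n(1-p_U)}=n-i\}}{\mathbf P\{\Pi_n=n\}}\ge\frac12\exp\Big(-\frac{2(i-np_U)^2}n\Big).$$

Under $\mathbf Q^*$, the number of points in $U$ differs from $np_U$ by more than $2\sqrt n\,v^{1/4}$ with probability at most $2e^{-2\sqrt v}$, by Bernstein's inequality. Therefore

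$$\mathbf Q(E_0\cap E_1)\ge\tfrac12e^{-8\sqrt v}\big(e^{-\sqrt v}-2e^{-2\sqrt v}\big)\ge e^{-10\sqrt v}.$$

Within distance $\ell h$ of the complement of $B_0\cup B_1$, we have $g=f$. Lemma 1(ii), together with (12) and $\ln n=o(v)$, yields

$$\mathbf Q(E_2^c)\le\exp\big(-v\Lambda(a,(a+M)/2)+o(v)\big)\le e^{-cv}.$$

The terms of $L_0$ are $O(\delta)$, and the sum of their second moments is $O(n\delta^{2+d/2})=O(v\delta)$. Bernstein's inequality gives $\mathbf Q(E_3^c)\le e^{-cv\rho}$. Since $\sqrt v=o(v\rho)$, the bound on $\mathbf Q(E)$ follows.

*Step 5: the cost of the change of law.* The log-likelihood ratio is

$$\ln\frac{d\mathbf Q}{d\mathbf P}=L_0+u_nvf_n(y)-n\ln z_n.$$

On $E$, it exceeds its mean under $\mathbf Q$ by at most $(1+u_n)\xi v\rho$. With $\mathcal H=\int(g\ln(g/f)-g+f)$, this mean equals

$$n\big(\mathcal H/z_n+1-1/z_n-\ln z_n\big)\le n\mathcal H/z_n.$$

The two modifications of $f$ have disjoint supports. By (13), the flattening contributes to $\mathcal H$ the amount

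$$\frac{1+o(1)}{2M}\,\delta^{2+d/2}\int\varphi^2\le h^du_0\delta\Big(\frac2{d+4}+\xi\Big).$$

By (12) and (4), the peak contributes

$$\begin{aligned}
h^d\big[f(y)(u_n\psi'(u_n)-\psi(u_n))+O(h^2)\big]&=h^d\big[\Lambda(m,\bar t+2\xi\rho)+o(\rho)\big]\\
&=h^d\big[\Lambda(m,M)+u_0(\zeta-\delta+3\xi\rho)+o(\rho)\big].
\end{aligned}$$

Since $z_n=1+o(\rho)$, we obtain $\ln(d\mathbf Q/d\mathbf P)\le v\,\mathcal C_n+C_2\xi v\rho$ on $E$, with $C_2$ independent of $\xi$. Steps 2 and 4 now give

$$\ln\mathbf P\{\theta_n\in A\}\ge-v\,\mathcal C_n-C_2\xi v\rho-11\sqrt v.$$

As $\sqrt v=o(v\rho)$ and $\xi$ is arbitrary, Lemma 6 is proved. ∎
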